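# Value-at-Risk enforced at all times controls expected shortfall: sharp bounds for a DC pension fund with continuous wealth

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Value-at-Risk (VaR) constraint imposed once does not limit the size of rare losses, so it is often supplemented by an expected shortfall (ES) constraint. In this paper, we consider a fund with nonnegative, continuous wealth. A VaR limit $c$ with tail probability $\varepsilon$ is imposed at all times on the true conditional distribution of its loss, over a fixed or a rolling horizon. In a Brownian market with a bounded market price of risk, we prove that all compliant strategies have uniformly exponential tails on the scale $c$ if $\varepsilon<1/e$. This fails for $\varepsilon\ge 1/e$. When wealth is a martingale and $\varepsilon<1/e$, the probability of losing $kc$ within the horizon is at most $e(e\varepsilon)^{k-1}$, and the base $e\varepsilon$ is optimal. In the same setting, as $\varepsilon\to0$, the Average VaR is at most $(3/2+O(\sqrt\varepsilon))c$ and the standard deviation is at most $(1+O(\sqrt\varepsilon))c$, with optimal leading constants. With a risk premium, these bounds hold under the pricing measure with an adjusted $\varepsilon$. They give explicit conditions under which an additional ES constraint is redundant for every utility function.

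**Keywords:** DC pension plan; dynamic VaR constraint; expected shortfall; martingale inequality; drawdown

**Mathematics Subject Classification:** 91G10, 91G70, 60G44

## 1. Introduction

The members of a defined contribution (DC) pension plan bear its investment risk, so the risk limits placed on the manager are an important part of their protection. A common limit is Value-at-Risk (VaR), which has two well-known defects. It is not subadditive [1], and it ignores the size of the losses beyond the quantile. Basak and Shapiro [2] showed that a utility maximizer exploits the second defect and loses more in the worst states than an unregulated investor. Armstrong and Brigo [3] showed that static limits may fail altogether against an S-shaped utility.

One response is to add a second constraint. Chen et al. [4] combined VaR with portfolio insurance. Dong et al. [5] combined it with an expected shortfall (ES) constraint for a DC plan, in order to protect the bad states and reduce the volatility of terminal wealth. In these papers the VaR is checked only at time zero.

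Another response is to check the VaR repeatedly. Cuoco et al. [6] found that a continuously re-evaluated VaR limit reduces risk and is equivalent to a limit on the tail conditional expectation. They computed the VaR as if the current portfolio were kept throughout the horizon, as do later papers such as [7, 8]. Under this convention the loss is normal or lognormal, so its quantile controls its tail by assumption. The dynamic strategies responsible for the effect in [2] do not enter the calculation. Shi and Werker [9] used the true conditional distribution at finitely many dates, and observed numerically that the difference between VaR and ES regulation becomes smaller.

We therefore ask the following question. If the true conditional VaR stays within a limit $c$ at all times, and the manager may use any dynamic strategy, how large can the shortfall and the volatility be? We answer it for nonnegative wealth with continuous paths. Let $\varepsilon$ be the tail probability of the VaR.

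- In a Brownian market with a bounded market price of risk, the limit forces exponential tails on the scale $c$ when $\varepsilon<1/e$. The threshold $1/e$ is exact in the market of [5] (Theorem 4.1).
- For martingale wealth and $\varepsilon<1/e$, the optimal decay rate of the probability of losing $kc$ is $(e\varepsilon)^k$. For a limit proportional to wealth, we find the optimal power tail for every $\varepsilon<1$ (Theorems 3.3, 3.6 and 3.7).
- For martingale wealth, the largest ratios of Average VaR and standard deviation to $c$ tend to $3/2$ and $1$ as $\varepsilon\to0$. The limit is also subadditive up to a factor $3/2+O(\sqrt\varepsilon)$, for any number of portfolios (Theorems 3.4 and 3.7, Corollary 3.5).
- For a fixed horizon, hedgeable contributions and small $\varepsilon$, the investment problem is close to a drawdown-constrained problem, uniformly over nondecreasing utilities with a given Lipschitz constant (Theorem 4.3).

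The closest mathematical precedents are in harmonic analysis. A two-sided quantile bound on all local oscillations implies bounded mean oscillation; see Strömberg [10] and, for processes, Émery [11]. For a martingale and a fixed horizon, the proportional VaR limit is a version of the $A_\infty$ condition [12], so some power bound is to be expected in that case. Rearrangements and Hardy's inequality are standard tools for sharp exponents in that subject [13]. We also use the good-$\lambda$ method [14], the maximal bound of Blackwell and Dubins [15], and stopping rules of Azéma and Yor [16].

A VaR limit differs from the two-sided conditions because it restricts losses only. It gives no tail bound without a moment assumption, and we determine the exact moment needed. Moreover, a rolling horizon changes the random variable being tested from one date to the next. We handle this with a delayed horizon (Lemma 3.1), which gives the same sharp constants for rolling and fixed horizons.

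Section 2 sets up the model. Section 3 proves the bounds for martingales, and Section 4 applies them to the pension fund. Section 5 evaluates the constants and Section 6 concludes. The extremal strategies are constructed in the appendix.

## 2. The investment problem under a continuous VaR constraint

Let $W$ be a multidimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with augmented filtration $(\mathcal F_t)_{0\le t\le T}$, where $T$ is the retirement date. All amounts are discounted by the money market account. Asset prices are Itô processes with a progressively measurable market price of risk $\vartheta$, and $|\vartheta(t)|\le\theta$ for a constant $\theta$. The pricing kernel and pricing measure are

$$H(t)=\exp\Big(-\int_0^t\vartheta\cdot \mathrm dW-\frac12\int_0^t|\vartheta|^2\mathrm ds\Big),\qquad \mathrm d\mathbb Q=H(T)\,\mathrm d\mathbb P .$$

Both $E[H(T)^2]$ and $E^{\mathbb Q}[H(T)^{-2}]$ are at most $e^{\theta^2T}$.

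Let $X(t)$ be the account balance plus the conditional $\mathbb Q$-expectation of the future contributions, which we assume finite. Then $X(T)$ is the balance at retirement, and

$$\mathrm dX(t)=v(t)\cdot(\vartheta(t)\,\mathrm dt+\mathrm dW(t)),\qquad X(0)=x_0>0, \tag{2.1}$$

where $v$ is the combined exposure of the portfolio and the contributions. The market of [5] is the complete case with two Brownian motions and constant coefficients. There the manager can choose $v$ freely.

**Definition 2.1.** A strategy is admissible if $E\int_0^T|v(t)|^2\mathrm dt<\infty$ and $X\ge0$.

By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, admissible wealth is a continuous $\mathbb Q$-martingale. In [5], the manager maximizes $E[U(X(T))]$ subject to

$$\mathbb P(X(T)<L_2)\le\varepsilon,\qquad E[H(T)(L_1-X(T))^+]\le\varepsilon_1 . \tag{2.2}$$

Imposing the first condition at all times with the same level $L_2$ would simply force $X(T)\ge L_2$. As in [6], we measure the loss from current wealth instead.

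Fix $0<\varepsilon<1$ and $0<\Delta\le T$, and put $h(t)=\min(t+\Delta,T)$. The case $\Delta=T$ is the fixed horizon, and $\Delta<T$ gives a rolling horizon. The *continuous VaR constraint* with limit $c>0$ is

$$\mathbb P\big(X(h(t))<X(t)-c\mid\mathcal F_t\big)\le\varepsilon\quad\text{a.s., for every }t\in[0,T]. \tag{2.3}$$

Its proportional version, with $0<\beta<1$, is

$$\mathbb P\big(X(h(t))<\beta X(t)\mid\mathcal F_t\big)\le\varepsilon\quad\text{a.s., for every }t\in[0,T]. \tag{2.4}$$

For $\Delta=T$ and $t=0$, these are the VaR constraint in (2.2) with $L_2=x_0-c$ and $L_2=\beta x_0$. To treat them together, we write $\varphi(x)=x-c$ or $\varphi(x)=\beta x$. With (2.4) we always assume $X\ge0$.

**Lemma 2.2.** *If a continuous adapted process satisfies (2.3) or (2.4), then it satisfies the same inequality at every stopping time $\sigma\le T$.*

*Proof.* This is immediate when $\sigma$ takes finitely many values. In general, take such stopping times $\sigma_n\downarrow\sigma$. By continuity,
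$$\{X(h(\sigma))<\varphi(X(\sigma))\}\subset\liminf_n\{X(h(\sigma_n))<\varphi(X(\sigma_n))\}.$$
Intersect with $A\in\mathcal F_\sigma$ and apply Fatou's lemma. □

Let $\Phi$ denote the standard normal distribution function.

**Lemma 2.3.** *For $t\le t+\delta\le T$ and $A\in\mathcal F_{t+\delta}$,*
$$\mathbb Q(A\mid\mathcal F_t)\le\Phi\big(\Phi^{-1}(\mathbb P(A\mid\mathcal F_t))+\theta\sqrt\delta\big).$$
*The same holds with $\mathbb P$ and $\mathbb Q$ interchanged.*

*Proof.* Adjoin an independent standard normal variable $G$, and set
$$N=\int_t^{t+\delta}\vartheta\cdot\mathrm dW+\Big(\theta^2\delta-\int_t^{t+\delta}|\vartheta|^2\mathrm ds\Big)^{1/2}G .$$
By Novikov's criterion, $E[e^{zN}\mid\mathcal F_t]=e^{z^2\theta^2\delta/2}$ for all real $z$. Thus $N$ is conditionally centered normal with variance $\theta^2\delta$. Integrating out $G$ gives
$$\mathbb Q(A\mid\mathcal F_t)=E[e^{-N-\theta^2\delta/2}1_A\mid\mathcal F_t].$$
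Among events with a given conditional probability, the right side is largest for a lower tail event of $N$. This gives the bound. The reverse inequality follows in the same way from Girsanov's theorem. □

## 3. Shortfall bounds for martingale wealth

In this section, $X$ is a continuous martingale on any filtered probability space satisfying the usual conditions, and the VaR is computed under the same measure. The results apply directly to the fund when $\theta=0$. For $\Delta=T$, they also apply under $\mathbb P$ with any risk premium if losses are measured from the projected benefit $E[X(T)\mid\mathcal F_t]$. Section 4 treats (2.3) and (2.4) with a risk premium.

For a stopping time $\tau\le T$, put $m_\tau(s)=\min_{\tau\le t\le s}X(t)$ and define

$$s(\tau)=\min\{s\in[\tau,T]:X(h(s))\ge\varphi(m_\tau(s))\},\qquad \hat\tau=h(s(\tau)). \tag{3.1}$$

The set in (3.1) is closed and contains $T$. We call $\hat\tau$ the *delayed horizon*. It equals $T$ when $\Delta=T$. The next lemma does not use the martingale property.

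**Lemma 3.1.** *Let $X$ be continuous and adapted, and satisfy (2.3) or (2.4). Then $\hat\tau$ is a stopping time, $\hat\tau\ge h(\tau)$, and $\tau\le\sigma$ implies $\hat\tau\le\hat\sigma$. For every $\mathcal F_\tau$-measurable $z\le X(\tau)$,*

$$\mathbb P\big(X(\hat\tau)<\varphi(z)\mid\mathcal F_\tau\big)\le\varepsilon\,\mathbb P\big(m_\tau(\hat\tau)\le z\mid\mathcal F_\tau\big). \tag{3.2}$$

*Proof.* We have $\hat\tau\le t$ exactly when some $s\ge\tau$ with $h(s)\le t$ satisfies the inequality in (3.1). This is a condition on the maximum, over a compact interval, of a continuous function known at time $t$. Hence $\hat\tau$ is a stopping time, and clearly $\hat\tau\ge h(\tau)$.

If $\tau\le\sigma$, then $m_\tau(s)\le m_\sigma(s)$ for $s\ge\sigma$. Thus $s(\sigma)$ belongs to the set defining $s(\tau)$, and $\hat\tau\le\hat\sigma$.

Now let $\sigma$ be the first time at or after $\tau$ at which $X=z$. Suppose that $X(\hat\tau)<\varphi(z)$. Since $X(\hat\tau)\ge\varphi(m_\tau(s(\tau)))$, we get $m_\tau(s(\tau))<z$, and so $\sigma<s(\tau)\le\hat\tau$. By the minimality of $s(\tau)$,
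$$X(h(\sigma))<\varphi(m_\tau(\sigma))=\varphi(X(\sigma)).$$
We have shown that
$$\{X(\hat\tau)<\varphi(z)\}\subset\{\sigma\le\hat\tau\}\cap\{X(h(\sigma))<\varphi(X(\sigma))\}.$$
The event $\{\sigma\le\hat\tau\}=\{m_\tau(\hat\tau)\le z\}$ belongs to $\mathcal F_{\sigma\wedge T}$. Lemma 2.2 gives (3.2). □

For an integrable loss $L$, write
$$q(u)=\inf\{x:\mathbb P(L>x)\le u\},\qquad \bar q(s)=\frac1s\int_0^sq(u)\,\mathrm du .$$
Thus $q(u)$ is the VaR and $\bar q(s)=\mathrm{AVaR}_s(L)$ is the Average VaR. We use three standard facts: $\bar q$ is nonincreasing, $E[L\mid B]\le\bar q(\mathbb P(B))$ whenever $\mathbb P(B)>0$, and $\bar q(s)\le x+E(L-x)^+/s$ for every $x$.

**Lemma 3.2.** *Let $EL=0$, $D\ge0$ and $0<\beta\le1$. Suppose that, for all $y\ge0$,*

$$E[L1_{\{D\ge y\}}]=y\,\mathbb P(D\ge y),\qquad \mathbb P(L>c+\beta y)\le\varepsilon\,\mathbb P(D\ge y). \tag{3.3}$$

*Then $y\le\bar q(\mathbb P(D\ge y))$ whenever $\mathbb P(D\ge y)>0$, and*

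$$q(\varepsilon s)\le c+\beta\bar q(s),\qquad 0<s\le1. \tag{3.4}$$

*Proof.* The first claim follows from $y=E[L\mid D\ge y]$. Take $y>\bar q(s)$, and note that $\bar q(s)\ge\bar q(1)=0$. The first claim gives $\mathbb P(D\ge y)<s$. Hence $\mathbb P(L>c+\beta y)\le\varepsilon s$, that is, $q(\varepsilon s)\le c+\beta y$. Let $y\downarrow\bar q(s)$. □

For $\varepsilon<1/e$, define $\lambda>0$ and $p>1$ by

$$\lambda=\log(1/\varepsilon)-1,\qquad \varepsilon\Big(\frac p{p-1}\Big)^p=1. \tag{3.5}$$

The root $p$ exists and is unique because $(p/(p-1))^p$ decreases from $\infty$ to $e$.

**Theorem 3.3.** *Let $\varepsilon<1/e$. Let $X$ be a continuous martingale satisfying (2.3), with $E[(X(T)^-)^p]<\infty$. Then, for every stopping time $\tau\le T$ and every $k\ge1$,*

$$\mathbb P\big(X(\tau)-m_\tau(h(\tau))\ge kc\mid\mathcal F_\tau\big)\le e\,(e\varepsilon)^{k-1}, \tag{3.6}$$

$$E\big[(X(\tau)-X(h(\tau))-kc)^+\mid\mathcal F_\tau\big]\le\frac c\lambda(e\varepsilon)^{k-1}. \tag{3.7}$$

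*Both bounds also hold with $\hat\tau$ in place of $h(\tau)$.*

The moment assumption is automatic for nonnegative wealth.

*Proof.* Put
$$L_\tau=X(\tau)-X(\hat\tau),\qquad D_\tau=X(\tau)-m_\tau(\hat\tau).$$
It suffices to prove the unconditional bounds under $\mathbb P(\cdot\mid A)$, for every $A\in\mathcal F_\tau$ of positive probability on which $X(\tau)$ is bounded. Under this measure, $EL_\tau=0$, and $L_\tau^+\in L^p$ by Jensen's inequality.

Optional stopping at the hitting time of $X(\tau)-y$ gives the equality in (3.3). Lemma 3.1 gives the inequality, with $\beta=1$. Thus the quantile function $q$ of $L_\tau$ satisfies (3.4).

Consider
$$q_*(u)=c\Big(1+\frac{\log(1/u)}\lambda\Big),\qquad \bar q_*(s)=c\Big(1+\frac{1+\log(1/s)}\lambda\Big).$$
Since $\log(1/\varepsilon)=\lambda+1$, we have $q_*(\varepsilon s)=c+\bar q_*(s)$. Therefore $g=(q-q_*)^+\in L^p(0,1)$ satisfies
$$g(\varepsilon s)\le\frac1s\int_0^sg(u)\,\mathrm du,\qquad 0<s\le1 .$$
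Taking $s=1$ in (3.4) gives $q(\varepsilon)\le c$, so $g=0$ on $[\varepsilon,1)$.

Hardy's inequality [17, Theorem 327] states that
$$\int_0^\infty\Big(\frac1s\int_0^sg\Big)^p\mathrm ds<\Big(\frac p{p-1}\Big)^p\int_0^\infty g^p$$
for every nonnegative $g\in L^p(0,\infty)$ that is not a.e. zero. Extend our $g$ by zero. If it were not a.e. zero, then
$$\int_0^1g^p=\varepsilon\int_0^1g(\varepsilon s)^p\,\mathrm ds<\varepsilon\Big(\frac p{p-1}\Big)^p\int_0^1g^p=\int_0^1g^p,$$
which is impossible. Hence $q\le q_*$ a.e., and everywhere by right continuity.

It follows that $\mathbb P(L_\tau>kc)\le e^{-\lambda(k-1)}=(e\varepsilon)^{k-1}$. Integration gives (3.7) for $\hat\tau$. If $s=\mathbb P(D_\tau\ge kc)>0$, then Lemma 3.2 gives $kc\le\bar q_*(s)$, which is (3.6) for $\hat\tau$. Since $h(\tau)\le\hat\tau$, the bounds for $h(\tau)$ follow by monotonicity and Jensen's inequality. □

For $\varepsilon<1/4$, put
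$$\Lambda=\frac1{1-2\sqrt\varepsilon}.$$

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, suppose that $\varepsilon<1/4$. Then, for every stopping time $\tau\le T$,*

$$E[X(\tau)-m_\tau(h(\tau))\mid\mathcal F_\tau]\le\tfrac12\Lambda c, \tag{3.8}$$

$$E[(X(\tau)-X(h(\tau))-c)^+\mid\mathcal F_\tau]\le\tfrac12\varepsilon\Lambda c, \tag{3.9}$$

$$E[(X(\tau)-X(h(\tau)))^2\mid\mathcal F_\tau]\le\Lambda^2c^2. \tag{3.10}$$

*In particular, the conditional $\mathrm{AVaR}_\varepsilon$ of the loss $X(\tau)-X(h(\tau))$ is at most $(1+\Lambda/2)c$.*

*Proof.* **Step I.** Let $\mu$ be the least constant such that $E[D_\sigma\mid\mathcal F_\sigma]\le\mu$ a.s. for all stopping times $\sigma\le T$. It is finite by Theorem 3.3. If $\mu=0$, all the losses above vanish, so assume $\mu>0$. Integrating (3.2) over the level gives
$$E[(L_\sigma-c)^+\mid\mathcal F_\sigma]\le\varepsilon\mu .$$
If $\tau\le\sigma\le\nu\le\hat\tau$ are stopping times, then $\nu\le\hat\sigma$ by Lemma 3.1. Jensen's inequality therefore yields

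$$E[(X(\sigma)-X(\nu)-c)^+\mid\mathcal F_\sigma]\le\varepsilon\mu. \tag{3.11}$$

Put $r=\sqrt\varepsilon/2$ and $w=c+\varepsilon\mu/r$. Take for $\nu$ the hitting time of $X(\sigma)-w$, capped at $\hat\tau$. This gives

$$\mathbb P\big(m_\sigma(\hat\tau)\le X(\sigma)-w\mid\mathcal F_\sigma\big)\le r. \tag{3.12}$$

**Step II.** Fix $0<y<w$. Let $\sigma$ be the first exit time after $\tau$ from $(X(\tau)-y,\,X(\tau)-y+w)$, capped at $\hat\tau$. The probability $\mathbb P(D_\tau\ge y\mid\mathcal F_\sigma)$ equals one after an exit at the lower end. It is at most $r$ after an exit at the upper end, by (3.12), and it is zero if there is no exit. In each case it is at most
$$1-\frac{1-r}{w}\big(X(\sigma)-X(\tau)+y\big).$$
Optional stopping gives $\mathbb P(D_\tau\ge y\mid\mathcal F_\tau)\le1-(1-r)y/w$.

On $\{D_\tau\ge w\}$, let $\sigma'$ be the hitting time of $X(\tau)-w$. The monotonicity of the delayed horizon gives $D_\tau-w\le D_{\sigma'}$. Together with (3.12), this implies $E[(D_\tau-w)^+\mid\mathcal F_\tau]\le r\mu$. Hence
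$$E[D_\tau\mid\mathcal F_\tau]\le\tfrac12(1+r)w+r\mu .$$
Since $\tau$ is arbitrary, the right side also bounds $\mu$. Substituting $w$, we obtain
$$c\ge\mu\Big(\frac{2(1-r)}{1+r}-\frac\varepsilon r\Big)\ge\mu\Big(2-4r-\frac\varepsilon r\Big)=\mu(2-4\sqrt\varepsilon).$$
Thus $\mu\le\Lambda c/2$. This proves (3.8), and (3.9) follows from (3.11). The bound on AVaR follows from (3.9).

**Step III.** Work under $\mathbb P(\cdot\mid A)$ with $A\in\mathcal F_\tau$, and put $Y(t)=X(t)-X(\tau)$ for $t\ge\tau$. Let $\nu$ be the first time at which $|Y|=K$, capped at $h(\tau)$. Let $M$ and $m$ be the running maximum and minimum of $Y$, and put $R=M-Y$ and $S^2=E[Y(\nu)^2]$.

Since $R\,\mathrm dM=0$, Itô's formula gives $\mathrm d(R^2)=-2R\,\mathrm dY+\mathrm d\langle Y\rangle$. Therefore

$$E[R(\nu)^2]=E[Y(\nu)^2]. \tag{3.13}$$

In particular, $EM(\nu)=ER(\nu)\le S$. The same argument for $-Y$ shows that $E[M(\nu)-m(\nu)]\le2S$.

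Every level between $Y(\nu)$ and $M(\nu)$ has been visited, so
$$\tfrac12\big((R(\nu)-c)^+\big)^2=\int_{\mathbb R}1_{\{Y\text{ hits }z\text{ by }\nu\}}\,(z-Y(\nu)-c)^+\,\mathrm dz .$$
Applying (3.11) at the hitting time of each $z$, we get

$$E\big[((R(\nu)-c)^+)^2\big]\le2\varepsilon\mu\,E[M(\nu)-m(\nu)]\le2\varepsilon\Lambda cS. \tag{3.14}$$

By (3.13) and Minkowski's inequality, $S\le c+\sqrt{2\varepsilon\Lambda cS}$. If $S>\Lambda c$, this would give $S\le(1-2\sqrt\varepsilon+\sqrt{2\varepsilon})S<S$. Hence $S\le\Lambda c$. Let $K\to\infty$ and use Fatou's lemma. □

**Corollary 3.5.** *Let $X_1,\dots,X_n$ satisfy the assumptions of Theorem 3.4 in the same filtration, with the same $\varepsilon$ and $\Delta$ and with limits $c_1,\dots,c_n$. Then $\sum_iX_i$ satisfies (2.3) with limit $(1+\Lambda/2)\sum_ic_i$.*

*Proof.* Let $L$ be the total loss over $[t,h(t)]$ and $c=\sum_ic_i$. Summing (3.9) gives $E[(L-c)^+\mid\mathcal F_t]\le\varepsilon\Lambda c/2$. Apply Markov's inequality at the level $\Lambda c/2$. □

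For the proportional constraint, let $b>0$ solve

$$\varepsilon^b(1+b)=\beta. \tag{3.15}$$

The logarithm of the left side is concave in $b$, vanishes at zero and tends to $-\infty$. Thus there is exactly one positive root.

**Theorem 3.6.** *Let $0<\varepsilon<1$, and let $X$ be a nonnegative continuous martingale satisfying (2.4). For every stopping time $\tau\le T$ and $0<k\le1$,*

$$E\big[(k\beta X(\tau)-X(h(\tau)))^+\mid\mathcal F_\tau\big]\le\frac b{1+b}\,\beta X(\tau)\,k^{1+1/b}. \tag{3.16}$$

*If $\Delta=T$, then also $\mathbb P(X(T)<k\beta X(\tau)\mid\mathcal F_\tau)\le k^{1/b}$.*

*Proof.* The claims are trivial on $\{X(\tau)=0\}$. Condition on an $\mathcal F_\tau$-measurable subset of $\{X(\tau)>0\}$. The variables $L_\tau/X(\tau)$ and $D_\tau/X(\tau)$ satisfy (3.3) with $c=1-\beta$. Let $q$ be the quantile function of the first.

By (3.15), the function $q_*(u)=1-\beta u^b$ satisfies (3.4) with equality. The function $g=(q-q_*)^+$ is bounded because $q\le1$. It vanishes on $[\varepsilon,1)$ because $q(\varepsilon)\le1-\beta$. Subtraction in (3.4) gives $\sup g\le\beta\sup g$, so $g=0$.

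Consequently, $\mathbb P(X(\hat\tau)<k\beta X(\tau)\mid\mathcal F_\tau)\le k^{1/b}$. Integration and Jensen's inequality give (3.16). □

**Theorem 3.7.** *For every $0<\Delta\le T$, the following statements hold for continuous martingales in a Brownian filtration. Put $L=X(0)-X(\Delta)$.*

*(i) If $\varepsilon<1/e$ and $k\ge1$, the supremum of $\mathbb P(L>kc)$ over bounded nonnegative martingales satisfying (2.3) is at least $\varepsilon(e\varepsilon)^{k-1}$. Thus the base in (3.6) is optimal.*

*(ii) If $\varepsilon\ge1/e$, the same supremum is at least $1/e$ for every $k$.*

*(iii) If $\varepsilon<1/e$, there is a martingale that satisfies (2.3) even with $c=0$, and for which $x^p\,\mathbb P(X(T)<-x)$ tends to a positive finite limit. Thus no moment of order below $p$ suffices in Theorem 3.3.*

*(iv) The suprema of $\mathrm{AVaR}_\varepsilon(L)/c$ and $(EL^2)^{1/2}/c$, over nonnegative martingales satisfying (2.3), tend to $3/2$ and $1$, respectively, as $\varepsilon\to0$.*

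*(v) There is a positive martingale satisfying (2.4) for which $X(\Delta)=X(T)=(1+b)X(0)\xi^b$, with $\xi$ uniform on $(0,1)$. Thus the exponents in Theorem 3.6 are optimal.*

*Proof.* See the appendix. □

## 4. Optimal trading under a continuous VaR constraint

We return to the model of Section 2, where the VaR is computed under $\mathbb P$ and wealth is a martingale under $\mathbb Q$. Expected future gains can now hide part of a loss from the VaR. We first show that this does not change the threshold $1/e$.

**Theorem 4.1.** *(i) Let $\varepsilon<1/e$. There is a constant $C=C(\varepsilon,\theta,T,\Delta)$ such that, for all $x_0,c>0$, every admissible strategy satisfying (2.3) obeys*

$$\mathbb P\Big(\max_{t\le T}|X(t)-x_0|\ge kc\Big)+\mathbb Q\Big(\max_{t\le T}|X(t)-x_0|\ge kc\Big)\le Ce^{-k/C},\qquad k\ge0. \tag{4.1}$$

*(ii) Let $\varepsilon\ge1/e$, and consider the market of [5]. For all $c,k>0$, the supremum of $E[H(T)(x_0-kc-X(T))^+]$, over $x_0$ and admissible strategies satisfying (2.3), is infinite. In particular, (4.1) fails.*

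*Proof.* Part (ii) is proved in the appendix. For (i), choose $\varepsilon<\varepsilon'<\varepsilon''<1/e$. Choose $\delta=T/n\le\Delta$ so small that
$$\Phi(\Phi^{-1}(\varepsilon')+\theta\sqrt\delta)\le\varepsilon'',$$
and put $t_j=j\delta$. We show by backward induction that there are constants $C_j$, depending only on $\varepsilon,\theta,T,\Delta$, such that

$$E^{\mathbb Q}[\,|X(T)-X(\sigma)|\mid\mathcal F_\sigma]\le C_jc\quad\text{for all stopping times }t_j\le\sigma\le T. \tag{4.2}$$

This is trivial for $j=n$. Assume it for some $j\ge1$, and let $t\in[t_{j-1},t_j]$, so that $h(t)\ge t_j$. Jensen's and Markov's inequalities give
$$\mathbb Q\big(X(h(t))-X(t_j)>Kc\mid\mathcal F_{t_j}\big)\le C_j/K .$$
By Lemma 2.3, we can fix $K$, independently of $t$ and the strategy, so that the corresponding $\mathbb P$-probability is at most $\varepsilon'-\varepsilon$.

If $X(t_j)<X(t)-(1+K)c$, then either $X(h(t))<X(t)-c$ or $X(h(t))-X(t_j)>Kc$. Hence
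$$\mathbb P\big(X(t_j)<X(t)-(1+K)c\mid\mathcal F_t\big)\le\varepsilon' .$$
By Lemma 2.3, the conditional $\mathbb Q$-probability of this event is at most $\varepsilon''$.

Apply Theorem 3.3 under $\mathbb Q$ on $[t_{j-1},t_j]$, with the fixed horizon $t_j$. With $\lambda''=\log(1/\varepsilon'')-1$, every stopping time $\sigma$ in this interval satisfies
$$E^{\mathbb Q}[\,|X(t_j)-X(\sigma)|\mid\mathcal F_\sigma]=2E^{\mathbb Q}[(X(\sigma)-X(t_j))^+\mid\mathcal F_\sigma]\le2\Big(1+\frac1{\lambda''}\Big)(1+K)c .$$
The triangle inequality now gives (4.2) for $j-1$.

By (4.2) for $j=0$ and Doob's inequality, the conditional $\mathbb Q$-probability that $X$ moves by $2C_0c$ after any stopping time is at most $1/2$. Since $X$ is continuous, iteration at the successive times of such moves gives
$$\mathbb Q\Big(\max_{t\le T}|X(t)-x_0|\ge2iC_0c\Big)\le2^{-i},\qquad i=1,2,\dots$$
Finally, $\mathbb P(A)\le e^{\theta^2T/2}\mathbb Q(A)^{1/2}$ for $A\in\mathcal F_T$. □

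For explicit bounds, put
$$\varepsilon_\theta=\Phi\big(\Phi^{-1}(\varepsilon)+\theta\sqrt\Delta\big).$$
Let $\lambda_\theta,\Lambda_\theta,b_\theta$ be the constants of Section 3 computed with $\varepsilon_\theta$. By Lemma 2.3, each of (2.3) and (2.4) implies the same constraint under $\mathbb Q$ with tail probability $\varepsilon_\theta$.

**Proposition 4.2.** *Consider an admissible strategy.*

*(i) If (2.3) holds with $\Delta=T$, $\varepsilon_\theta<1/e$ and $L_1\le x_0-c$, then*
$$E[H(T)(L_1-X(T))^+]\le\frac c{\lambda_\theta}(e\varepsilon_\theta)^{(x_0-L_1)/c-1}.$$
*If also $\varepsilon_\theta<1/4$, the left side is at most $\varepsilon_\theta\Lambda_\theta c/2$, and under $\mathbb P$,*
$$\mathrm{AVaR}_\varepsilon(x_0-X(T))\le\Big(1+\tfrac12\Lambda_\theta+2\Lambda_\theta\sqrt{e^{\theta^2T}-1}\Big)c .$$

*(ii) If (2.4) holds with $\Delta=T$ and $0<L_1\le\beta x_0$, then*
$$E[H(T)(L_1-X(T))^+]\le\frac{b_\theta}{1+b_\theta}\,L_1\Big(\frac{L_1}{\beta x_0}\Big)^{1/b_\theta}.$$

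*(iii) If (2.3) holds with any $\Delta$ and $\varepsilon_\theta<1/4$, then the standard deviation of $X(T)$ under $\mathbb Q$ is at most $\Lambda_\theta c\sqrt{\lceil T/\Delta\rceil}$.*

*Proof.* The shortfall bounds are (3.7), (3.9) and (3.16) under $\mathbb Q$. Part (iii) follows by summing (3.10) over successive windows.

For the AVaR bound, put $D=x_0-\min_{t\le T}X(t)$. Lemma 3.1 under $\mathbb P$ gives $E(x_0-X(T)-c)^+\le\varepsilon ED$, so the AVaR is at most $c+ED$. Moreover,
$$ED\le E^{\mathbb Q}D+\|H(T)^{-1}-1\|_{L^2(\mathbb Q)}\|D\|_{L^2(\mathbb Q)} .$$
Use (3.8) for the first term. For the second, (3.10) and Doob's inequality give $\|D\|_{L^2(\mathbb Q)}\le2\Lambda_\theta c$. □

Whenever $\varepsilon_1$ is at least one of the applicable shortfall bounds, the ES constraint in (2.2) removes no compliant strategy. It is then redundant for every utility function.

We next describe the investment problem at high confidence levels. Let $V$ be the supremum of $E[U(X(T))]$ over admissible strategies satisfying (2.3). Let $V^{DD}$ be the supremum over admissible strategies satisfying
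$$R(t):=\max_{s\le t}X(s)-X(t)\le c,\qquad 0\le t\le T .$$
This is the absolute form of the drawdown constraint of Grossman and Zhou [18].

**Theorem 4.3.** *Let $\Delta=T$, $\varepsilon_\theta<1/4$ and $x_0>c$. For an admissible strategy satisfying (2.3), let $\rho$ be the first time at which $R=c$, capped at $T$. Then*

$$E^{\mathbb Q}[(X(T)-X(\rho))^2]\le6\varepsilon_\theta\Lambda_\theta^2c^2. \tag{4.3}$$

*Suppose also that the contributions can be hedged, as in [5]. If $U$ is nondecreasing on $[0,\infty)$ and $\kappa$-Lipschitz on $[x_0-c,\infty)$, whether concave or not, then*

$$0\le V-V^{DD}\le\kappa\,e^{\theta^2T/2}\Lambda_\theta c\sqrt{6\varepsilon_\theta}. \tag{4.4}$$

*Proof.* Work under $\mathbb Q$. By (3.10), $X$ is square integrable. The calculations in Step III of Theorem 3.4 therefore hold without localization. They give
$$E^{\mathbb Q}[\max X-\min X]\le2\Lambda_\theta c,\qquad E^{\mathbb Q}[((R(T)-c)^+)^2]\le2\varepsilon_\theta\Lambda_\theta^2c^2 .$$
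Applying Lemma 2.2 at the hitting time of each level, we also get
$$E^{\mathbb Q}(R(T)-c)^+=\int_{\mathbb R}\mathbb Q(X\text{ hits }z,\ X(T)<z-c)\,\mathrm dz\le2\varepsilon_\theta\Lambda_\theta c .$$
Now use (3.13) at $T$ and at $\rho$. Since $R(\rho)=c$ on $\{\rho<T\}$,
$$\begin{aligned}
E^{\mathbb Q}[(X(T)-X(\rho))^2]&=E^{\mathbb Q}[R(T)^2-R(\rho)^2]\le E^{\mathbb Q}(R(T)^2-c^2)^+\\
&=2c\,E^{\mathbb Q}(R(T)-c)^++E^{\mathbb Q}[((R(T)-c)^+)^2].
\end{aligned}$$
This proves (4.3).

The drawdown constraint implies (2.3), so $V\ge V^{DD}$. Conversely, given a compliant strategy, set $v=0$ after $\rho$. This is possible because the contributions can be hedged. The new strategy satisfies the drawdown constraint and ends at $X(\rho)\ge x_0-c$. Thus
$$U(X(T))\le U(X(\rho))+\kappa(X(T)-X(\rho))^+ .$$
Take $\mathbb P$-expectations, and apply the Cauchy–Schwarz inequality and (4.3). □

In practice the VaR is checked at finitely many dates. The next result shows that this alone is not enough, but that frequent checks suffice when exposures are bounded.

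**Proposition 4.4.** *Let $0=s_0<\dots<s_n=T$ be dates with mesh at most $\delta$.*

*(i) In the market of [5], there is an admissible strategy that satisfies the inequality in (2.3) at these dates, even with $c=0$, and has $\mathbb Q(X(T)=0)=\varepsilon$.*

*(ii) Suppose that $|v|\le K$ and that the inequality in (2.3) holds at these dates. For $0<\eta<(1-\varepsilon)/2$, put $a=K(\theta\delta+\sqrt{2\delta\log(1/\eta)})$. Then (2.3) holds at all times with limit $c+2a$ and tail probability $\varepsilon+2\eta$.*

*Proof.* Part (i) is proved in the appendix. For (ii), let $s$ be the first date at or after $t$, and write
$$X(h(t))-X(t)=[X(s)-X(t)]+[X(h(s))-X(s)]-[X(h(s))-X(h(t))].$$
The first and third increments cover intervals of length at most $\delta$. By (2.1) and the exponential martingale inequality, each contributes a loss greater than $a$ with conditional probability at most $\eta$. The second contributes a loss greater than $c$ with conditional probability at most $\varepsilon$. □

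## 5. Numerical studies

Table 1 evaluates the bounds of Section 3. The last column gives the ratio of AVaR to VaR for a centered normal loss, as produced by a frozen exposure without drift.

**Table 1.** Bounds for martingale wealth under (2.3), rounded to three decimals.

| $\varepsilon$ | Base $e\varepsilon$ | Bound on std dev$/c$ | Bound on AVaR$/c$ | Normal AVaR/VaR |
|---|---|---|---|---|
| 0.05 | 0.136 | 1.809 | 1.905 | 1.254 |
| 0.025 | 0.068 | 1.462 | 1.731 | 1.193 |
| 0.01 | 0.027 | 1.250 | 1.625 | 1.146 |
| 0.005 | 0.014 | 1.165 | 1.582 | 1.123 |

At the 99% level, no compliant strategy has an AVaR above $1.625c$. With a single check at time zero, the AVaR can equal the whole fund.

For an example with a risk premium, take a complete market with constant $|\vartheta|=0.23$ and $T=10$, close to the values in [5]. Let $\Delta=T$, $\varepsilon=0.005$ and $c=0.1x_0$, so that $\varepsilon_\theta\approx0.032$. With a check only at time zero, the manager may lose everything in the worst $0.5\%$ of states. The price of the shortfall below $0.9x_0$ is then about $0.029x_0$. Under (2.3), Proposition 4.2(i) bounds this price by $0.0026x_0$ for every admissible strategy.

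## 6. Conclusions

For nonnegative continuous wealth and a bounded market price of risk, a VaR limit maintained at all times with $\varepsilon<1/e$ controls both the size of losses and the volatility of terminal wealth. No frozen-portfolio assumption is needed. For martingale wealth, we found the optimal tail rate and the optimal AVaR and volatility constants as $\varepsilon\to0$, for both fixed and rolling horizons.

The explicit constants for $\theta>0$ are not claimed to be optimal. We have not determined the best AVaR constant or the optimal strategy for a fixed $\varepsilon>0$. Continuity is essential, since a single rare price jump can hide an arbitrarily large loss from the VaR. An additional ES constraint therefore remains useful against jumps and against large positions taken between checks.

## A. Appendix

Fix $0<\delta\le\Delta$. Let $W_1$ be a one-dimensional Brownian motion with constant market price of risk $\theta_1\ge0$, and put

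$$Y(t)=y_0+\int_0^t(\delta-s)^{-1/2}(\theta_1\,\mathrm ds+\mathrm dW_1(s)),\qquad t<\delta. \tag{A.1}$$

For Theorem 3.7 we take $\theta_1=0$ and $\mathbb Q=\mathbb P$. In the market of [5], $W_1$ is one of the two Brownian motions, with its sign changed if necessary.

Under $\mathbb Q$, the process $Y$ is a Brownian motion whose clock reaches infinity at time $\delta$. Any a.s. finite stopping rule for Brownian motion therefore gives a continuous process $X$ that is constant from time $\delta$ on. In particular, $X(h(t))=X(T)$ for all $t$. If $X$ is bounded and nonnegative, it is admissible, because its quadratic variation has all moments under $\mathbb Q$.

**Proposition A.1.** *Put $\beta=\varepsilon^b(1+b)$. Assume either that $b>0$, $y_0>0$ and $\beta\le1$, or that $-1<b<0$, $y_0<0$ and $\beta=1$. Let $m$ be the running minimum of $Y$, and let $X$ be $Y$ stopped when first $Y=(1+b)m$. Then $X$ is a $\mathbb Q$-martingale, $X(T)=(1+b)y_0\xi^b$ with $\xi$ uniform under $\mathbb Q$, and*
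$$\mathbb P(X(T)<\beta X(t)\mid\mathcal F_t)\le\varepsilon\quad\text{for all }t .$$

*Proof.* Until the stop,
$$z=\frac{(1+b)m-Y}{bm}\in[0,1].$$
For a level $\ell\le m$ with the same sign as $y_0$, put $f(Y,m)=z(\ell/m)^{1/b}\in[0,1]$. This function is affine and decreasing in $Y$, and $\partial_mf=0$ at $Y=m$. By Itô's formula, it is a $\mathbb Q$-martingale and a $\mathbb P$-supermartingale until the stop or the hitting time of $\ell$. It equals zero at the former and one at the latter.

Writing $m_\infty$ for the final minimum, we obtain, before the stop,

$$\mathbb P(m_\infty\le\ell\mid\mathcal F_t)\le\mathbb Q(m_\infty\le\ell\mid\mathcal F_t)=f(Y(t),m(t)). \tag{A.2}$$

At $t=0$ the right side is $(\ell/y_0)^{1/b}$. It tends to zero as $\ell\downarrow0$ in the first case and as $\ell\to-\infty$ in the second. Hence the stop occurs a.s., and $m_\infty=y_0\xi^b$ with $\xi$ uniform under $\mathbb Q$. The process $X$ lies between the integrable variable $m_\infty$ and $(1+b)y_0$, so it is a $\mathbb Q$-martingale.

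After the stop, the VaR inequality is trivial. Before it, $X(T)<\beta X(t)$ means that $m_\infty<\ell$, where
$$\ell=\varepsilon^bX(t)\le\beta m(t)\le m(t).$$
Since $X(t)/m(t)=1+b(1-z)$, the bound (A.2) equals $\varepsilon z(1+b(1-z))^{1/b}$. Its logarithmic derivative in $z$ is
$$\frac1z-\frac1{1+b(1-z)}\ge0 .$$
It is therefore at most its value $\varepsilon$ at $z=1$. □

*Proof of Theorem 3.7 and Theorem 4.1(ii).* Part (v) of Theorem 3.7 is Proposition A.1 with $b$ given by (3.15). For part (iii), take $b=-1/p$ and $y_0=-1$. Then $\beta=1$ by (3.5), and the tail follows from the law of $X(T)$.

Next let $\varepsilon\le1/e$ and $b>0$, so that $\beta<1$. Choose
$$y_0=\frac c{(1-\beta)(1+b)} .$$
Since $0<X\le(1+b)y_0$, we have $X(t)-c\le\beta X(t)$, and (2.3) holds. As $b\downarrow0$,
$$\frac{X(0)-X(T)}{by_0}\longrightarrow\log(1/\xi)-1$$
in law under $\mathbb Q$.

If $\varepsilon<1/e$, then $by_0\to c/\lambda$. The $\mathbb Q$-probability of a loss greater than $kc$ tends to $e^{-1-\lambda k}=\varepsilon(e\varepsilon)^{k-1}$. This proves part (i).

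If $\varepsilon=1/e$, then $1-\beta\sim b^2/2$ and $by_0\to\infty$. The same probability tends to $1/e$, and $E^{\mathbb Q}(X(0)-X(T)-kc)^+\to\infty$. These strategies also satisfy (2.3) for every larger $\varepsilon$. This proves part (ii) and Theorem 4.1(ii).

It remains to prove part (iv). The upper bounds follow from Theorem 3.4. For the lower bounds, take $c=1$. We describe Brownian stopping rules, which are then implemented through (A.1). The resulting processes are bounded below, so adding a constant makes them nonnegative.

Brownian motion stopped when its drawdown first equals one satisfies (2.3) for every $\varepsilon$. By (3.13) and localization, it is bounded in $L^2$ and its terminal variance is one. This settles the standard deviation.

For the AVaR, fix an integer $N\ge2$ and let $\varepsilon<1/(2N)$. Let $B$ be a Brownian motion from zero, stopped when it reaches one or its drawdown equals one. For $0\le j<N$, let $E_j$ be the event that it reaches $-j/N$, and let $\sigma_j$ be the hitting time. Put $E_N=\emptyset$.

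Up to a null set, $E_j$ is the event that Brownian motion hits $-j/N$ before $1-j/N$. Thus $\mathbb P(E_j)=1-j/N$, and the last index $J$ for which $E_J$ occurs is uniform on $\{0,\dots,N-1\}$. On $E_j$, put
$$p_j=\varepsilon\,\mathbb P(J=j\mid\mathcal F^B_{\sigma_j}).$$

The process $X$ follows the increments of $B$, with a pause at each $\sigma_j$ that occurs. During the pause it makes a bet: it follows an independent Brownian motion until it has lost $1$ or gained $p_j/(1-p_j)$. The bet is lost with probability $p_j$, in which case $X$ stops permanently. After a win, it resumes following $B$. By the strong Markov property, this can be realized with successive pieces of one Brownian motion. The resulting martingale lies in $[-2,2]$.

We check (2.3). If no current or future bet is lost, the remaining loss is at most one, by the drawdown rule for $B$. It therefore suffices to consider lost bets.

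**Case I.** No bet is in progress, and $j$ is the next index. The conditional probability of losing a future bet is at most the conditional expectation of $\sum_{i\ge j}p_i1_{E_i}$. This equals $\varepsilon$ times the conditional probability of $\{J\ge j\}$, so it is at most $\varepsilon$.

**Case II.** Bet $j$ is in progress. The same calculation bounds the probability of losing a later bet by $\varepsilon-p_j$. If $X$ is above its level at the start of the bet, the probability of losing the current bet is at most $p_j$. Otherwise, losing it costs at most one from the current level and is not a violation. In both situations the probability of a violation is at most $\varepsilon$.

Finally, $E[p_j1_{E_j}]=\varepsilon/N$. Hence $X$ stops by losing bet $j$ with probability between $(1-N\varepsilon)\varepsilon/N$ and $\varepsilon/N$. Each win is at most $2\varepsilon$, so the total loss on this event is at least $1+j/N-2N\varepsilon$.

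Enlarge the union of these disjoint events to an event of probability $\varepsilon$. The added probability is at most $N\varepsilon^2$, and the loss is always at least $-2$. Therefore
$$\mathrm{AVaR}_\varepsilon(L)\ge(1-N\varepsilon)\Big(1+\frac{N-1}{2N}-2N\varepsilon\Big)-2N\varepsilon .$$
Letting $\varepsilon\to0$ and then $N\to\infty$ gives the lower bound $3/2$. □

*Proof of Proposition 4.4(i).* Use (A.1) with $y_0=x_0$ and with $\min(s_1,\Delta)$ in place of $\delta$. Stop at $0$ or $x_0/(1-\varepsilon)$. The stopped process is a bounded $\mathbb Q$-martingale and a $\mathbb P$-submartingale. It thus ends at zero with $\mathbb Q$-probability $\varepsilon$ and $\mathbb P$-probability at most $\varepsilon$. The check at time zero is passed, and wealth is constant from $s_1$ on. □
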